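\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\conv}{\mathrm{conv}}
\def\ff{\bm{f}}
\def\CC{\mathcal{C}}
\def\DD{\mathcal{D}}
\def\FF{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\KK{\mathcal{K}}
\def\RR{\mathbb{R}}

\begin{document}

\title{A Short Proof that CSP of Bounded Treewidth\\
has a Compact Extended Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kolman and Kouteck\'y proved that constraint satisfaction problems of bounded
treewidth have extended formulations of size linear in the number of variables.
We give a short elementary proof: the positive entries of any solution of the
linear program contain a feasible assignment, which we subtract. We also show
that the exponent of the domain size in the resulting bound is optimal for every
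treewidth at least two.
\end{abstract}

\section{Introduction}

A tree decomposition of a constraint satisfaction problem (CSP) suggests a
linear program: put nonnegative weights on the assignments of each bag, and
require neighbouring bags to agree on their common variables. Kolman and
Kouteck\'y~\cite{KK} proved that a program of this kind projects exactly onto
the convex hull of the feasible assignments. This bounds the extension
complexity of many NP-hard problems on graphs of bounded treewidth.

The task in such a proof is to write a solution of the program as a convex
combination of assignments. The usual arguments construct the whole combination
at once and keep its weights correct throughout the tree. We find a single term
instead, subtract it, and repeat. To find one term, we only need to know which
entries of the solution are positive.

\subsection{Notation and Terminology}

We follow the notation of~\cite{KK}. An instance $Q=(V,\DD,\HH,\CC)$ has
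variables $z_v$, $v\in V=\{1,\dots,n\}$, with nonempty finite domains
$D_v\subseteq\RR$, and $D=\max_v|D_v|$. An \emph{assignment} to $W\subseteq V$
is an element $K$ of $\prod_{v\in W}D_v$, and $K|_U$ is its restriction to
$U\subseteq W$. The empty set has exactly one assignment. A \emph{constraint}
$C_U$ is a set of assignments to its \emph{scope} $U$, and $K$ \emph{satisfies}
it if $K|_U\in C_U$. The sets $\HH$ and $\CC$ consist of the \emph{hard} and the
\emph{soft} constraints, each indexed by their scopes.

An assignment $z$ to $V$ is \emph{feasible} if it satisfies all hard
constraints, and $\FF(Q)$ is the set of feasible assignments. We write
$\ex(z)=(z,h)$, where for $C_U\in\CC$ the coordinate $h_U$ is $1$ if $z$
satisfies $C_U$ and $0$ otherwise. The polytopes of interest are
\[
CSP(Q)=\conv\{\ex(z)\mid z\in\FF(Q)\},\qquad CSP'(Q)=\conv\,\FF(Q).
\]
An \emph{extended formulation} of a polytope is a polyhedron that some linear
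map sends onto it.

The \emph{constraint graph} on $V$ joins two variables if they share a scope. A
\emph{tree decomposition} of it is a tree $T=(V_T,E_T)$ with \emph{bags}
$B(a)\subseteq V$, $a\in V_T$, such that every edge of the graph lies in a bag
and, for every variable, the nodes whose bags contain it form a nonempty
subtree. Its \emph{width} is $\max_a|B(a)|-1$, and the \emph{treewidth} $\tau$
of $Q$ is the least possible width. Pairwise intersecting subtrees of a tree
have a common node, so every scope lies in a bag.

\subsection{Related Work}

\paragraph{Proofs by gluing.}
Kolman and Kouteck\'y~\cite{KK} clear the denominators of a vertex and build a
multiset of integral vectors along a nice tree decomposition, treating leaf,
introduce, forget and join nodes separately. A shorter route is the junction
tree theorem (see Wainwright and Jordan~\cite{WJ}). There one turns the weights
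into conditional distributions, with a convention for zero denominators,
multiplies them into a joint distribution, and verifies by induction that all
its marginals are correct. Laurent~\cite{Laurent} and Bienstock and
Mu\~noz~\cite{BM} give related arguments for boolean variables. A geometric
version is the gluing lemma for polytopes used by Kolman, Kouteck\'y and
Tiwary~\cite{KKT}, who trace it to Margot.

\paragraph{Proofs by duality.}
Martin, Rardin and Campbell~\cite{MRC} derive integral formulations from dynamic
programs, whose tables supply optimal dual solutions. The argument closest to
ours is in Savchynskyy's monograph~\cite[Section~6.3]{Sav}, for pairwise models
on acyclic graphs. It grows a labeling greedily along the tree and uses dual
optimality conditions to conclude that every objective has an integral optimum.
The same greedy construction is then used to round an optimal relaxed solution.

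\paragraph{Other related results.}
Both steps of our proof are classical. Extending a partial solution greedily
along a tree is Freuder's backtrack-free search~\cite{Freuder}; see also Beeri
et al.~\cite{BFMY}. Subtracting an integral solution found in the support is the
usual way to decompose a flow into paths, or a doubly stochastic matrix into
permutation matrices. The linear program is the standard local consistency
program of a junction tree~\cite{WJ}.

\subsection{New Results}

We prove the main theorem of~\cite{KK} in the following explicit form.

\begin{theorem}\label{thm:main}
Let $Q$ be a CSP instance of treewidth $\tau$. Then $CSP(Q)$ and $CSP'(Q)$ have
a common extended formulation $P(Q)$, a polytope with $0/1$ vertices, given by
at most $D^{\tau}n$ equations in at most $D^{\tau+1}n$ nonnegative variables.

Given a tree decomposition of width $\tau$ with $\Oh(n)$ nodes, the LP can be
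constructed with $\Oh(D^{\tau+1}n)$ bag operations. For bounded $\tau$, it can
be constructed from $Q$ alone in time $\Oh(D^{\tau+1}n)$.
\end{theorem}

A \emph{bag operation} compares two bags, or generates one assignment to a bag,
restricts it, or tests it against the hard constraints inside the bag. This
makes explicit the accounting in~\cite{KK}, which fixes a decomposition in
advance and counts the variables and constraints of the LP.

Our contribution is the proof. Applying the greedy step directly to an arbitrary
LP solution removes the need to glue distributions or to construct dual
solutions. We use no nice decompositions, no rationality of vertices and no
theorem of polyhedral theory.

The arXiv version of~\cite{KK} states both the size and the time as
$\Oh(D^{\tau}n)$. For fixed $D$ this is the same as $\Oh(D^{\tau+1}n)$. For
unbounded $D$ the exponent has to be read as the bag size $\tau+1$, since the LP
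in~\cite{KK} also has up to $D^{\tau+1}$ variables per bag. No other formulation
can avoid this correction.

\begin{proposition}\label{prop:lower}
For every $\tau\ge2$ and $\delta>0$ there is a family of instances of treewidth
$\tau$ for which neither $CSP(Q)$ nor $CSP'(Q)$ has extended formulations with
$\Oh(D^{\tau+1-\delta}n)$ inequalities.
\end{proposition}

Section~\ref{sec:polytope} contains the entire proof of Theorem~\ref{thm:main}.
The proposition plays no part in it and is proved in Section~\ref{sec:lower}.

\section{CSP Polytope}\label{sec:polytope}

\subsection{Extended Formulation}

Fix a tree decomposition $T$ of width $\tau$ and a node $r$ with a nonempty bag.
A \emph{configuration} of a node $a$ is an assignment to $B(a)$ that satisfies
every hard constraint whose scope lies in $B(a)$. Let $\KK(a)$ be the set of
these configurations. We take a variable $f_a(K)$ for each $a\in V_T$ and
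$K\in\KK(a)$, and define $P(Q)$ by
\begin{align}
\sum_{K\in\KK(r)}f_r(K)&=1,\label{LP:one}\\
\sum_{K\in\KK(a):\,K|_S=L}f_a(K)&=\sum_{K\in\KK(b):\,K|_S=L}f_b(K),
\label{LP:agree}\\
\ff&\ge0,\label{LP:nonneg}
\end{align}
where (\ref{LP:agree}) is imposed for every edge $ab\in E_T$ and every
assignment $L$ to $S=B(a)\cap B(b)$.

For $z\in\FF(Q)$, let $\chi^z$ be the vector with $\chi^z_a(K)=1$ if
$K=z|_{B(a)}$, and $\chi^z_a(K)=0$ otherwise. It lies in $P(Q)$: it has a single
$1$ at each node, and both sides of (\ref{LP:agree}) equal $1$ if $L=z|_S$ and
$0$ otherwise.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:subtract}
Every solution $\ff$ of (\ref{LP:agree}) and (\ref{LP:nonneg}) is a nonnegative
linear combination of the vectors $\chi^z$, $z\in\FF(Q)$.
\end{lemma}

\begin{proof}
We use induction on the number of positive entries of $\ff$. If there are none,
take the empty combination.

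Otherwise, pick a positive entry $f_c(K_c)$. Moving outwards from $c$, we choose
at every node $a$ a configuration $K_a$ with $f_a(K_a)>0$. Suppose that $K_a$
has been chosen and $b$ is a neighbour of $a$ farther from $c$. In the equation
(\ref{LP:agree}) for $ab$ and $L=K_a|_S$, the left side is positive. Hence the
right side has a positive term $f_b(K_b)$, and this $K_b$ agrees with $K_a$ on
$S$.

The nodes whose bags contain a given variable form a subtree, so their chosen
configurations all give it the same value. Thus there is an assignment $z$ with
$z|_{B(a)}=K_a$ for all $a$. It is feasible because every scope lies in a bag.

Let $\varepsilon=\min_a f_a(K_a)>0$. The vector $\ff-\varepsilon\chi^z$ is
nonnegative, satisfies the homogeneous equations (\ref{LP:agree}), and has fewer
positive entries than $\ff$. Apply the induction hypothesis to it.
\qed
\end{proof}

\paragraph{Projection.}
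By the lemma, any $\ff\in P(Q)$ equals $\sum_z\lambda_z\chi^z$ with
$\lambda_z\ge0$, and (\ref{LP:one}) says that $\sum_z\lambda_z=1$. Therefore
\[
P(Q)=\conv\{\chi^z\mid z\in\FF(Q)\},
\]
where both sides are empty if $Q$ is infeasible. For each $v\in V$ and each
$C_U\in\CC$, choose a node $a$ whose bag contains $v$ or $U$, respectively, and
put
\[
z_v=\sum_{K\in\KK(a)}K(v)\,f_a(K),\qquad
h_U=\sum_{K\in\KK(a):\,K|_U\in C_U}f_a(K).
\]
This linear map sends $\chi^z$ to $\ex(z)$, so it sends $P(Q)$ onto $CSP(Q)$.
Omitting $h$ gives $CSP'(Q)$.

\paragraph{Size.}
Before writing the LP, root $T$ at $r$ and, in one pass from the root down,
merge into its parent every node whose bag is contained in the parent's bag.
Each remaining node other than $r$ has a variable that its parent lacks. Hence
$|S|\le\tau$ on every edge. Moreover, every node is the unique topmost node
containing some variable, so there are at most $n$ nodes. The LP therefore has
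at most $D^{\tau+1}n$ variables and at most $1+D^{\tau}(n-1)\le D^{\tau}n$
equations.

\paragraph{Construction.}
List the assignments to each bag and keep the configurations. Then, for each
edge $ab$, go through $\KK(a)$ and $\KK(b)$ and enter the variable of each
configuration $K$ in the equation indexed by $K|_S$. This takes
$\Oh(D^{\tau+1}n)$ bag operations.

For bounded $\tau$ we work on a unit-cost RAM with the relations stored as
tables. There are $\Oh(n)$ constraints, since each scope is a subset of one of
at most $n$ bags. Bodlaender's algorithm~\cite{Bod} finds a tree decomposition
of width $\tau$ in time $\Oh(n)$, and a radix sort matches the scopes with the
subsets of the bags in time $\Oh(n)$. Each bag operation then takes constant
time, and each of the $\Oh(n)$ rows of the projection takes time
$\Oh(D^{\tau+1})$. The total is $\Oh(D^{\tau+1}n)$.
\qed

\section{Applications}

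Any real function $\varphi$ of the variables in a bag $B(a)$ can be added to the
projection as the coordinate $\sum_K\varphi(K)f_a(K)$. This covers real-valued
payoffs and the indicators of the events $z_v=i$. For the graph problems
considered in~\cite{KK}, we obtain the following bounds on the number of
inequalities.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Problem & Bound\\
\hline
\textsc{Max Cut}, \textsc{Vertex Cover}, \textsc{Independent Set}
 & $2^{\tau+1}n$\\
\textsc{Odd Cycle Transversal} & $3^{\tau+1}n$\\
\textsc{Coloring} with $q$ colors & $q^{\tau+1}n$\\
\textsc{List-$H$-Coloring} with lists of size at most $q$ & $q^{\tau+1}n$\\
\textsc{Unique Games} with $q$ labels & $q^{\tau+1}n$\\
\textsc{Multiway Cut} with $q$ terminals & $q^{\tau+1}n$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

We use the covering method of Yannakakis~\cite{Yan}, the inequalities that
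Fiorini et al.~\cite{FMPTW} used for the correlation polytope, and the following
bound of Kaibel and Weltge~\cite[proof of Theorem~1]{KW}.

\begin{lemma}[\cite{KW}]\label{lem:KW}
Let $R$ be a set of ordered pairs of disjoint subsets of a finite set $X$. If
$|A\cap Y'|\ne1$ for all $(A,Y),(A',Y')\in R$, then $|R|\le2^{|X|}$.
\end{lemma}

\paragraph{The instances.}
Fix an integer $\ell>2/\delta$ and put $k=\ell(\tau+1)$. For $m>\ell$, let $X$
be the union of disjoint $m$-element sets $X_0,\dots,X_\tau$. Take variables
$u_0,\dots,u_\tau$, where the $D=\binom m\ell$ values of $u_i$ number the
$\ell$-element subsets of $X_i$. An assignment to these variables selects one
subset of each $X_i$. Let $Y$ denote their union, so that $|Y|=k$.

For each ordered pair $(p,q)\in X\times X$, say with $p\in X_i$ and $q\in X_j$,
add a boolean variable $w_{pq}$. A hard constraint on $\{u_i,u_j,w_{pq}\}$
requires that $w_{pq}=1$ exactly when $p,q\in Y$. Finally, add an always
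satisfied hard constraint on $\{u_0,\dots,u_\tau\}$.

The constraint graph is a clique on $\tau+1\ge3$ vertices together with vertices
attached only to one or two of its members, so its treewidth is $\tau$. There
are no soft constraints, so $CSP(Q)=CSP'(Q)$. The feasible assignments
correspond to the $D^{\tau+1}$ possible sets $Y$. As $m\to\infty$, we have
$n=\Oh(m^2)=o(D^{\delta})$.

\paragraph{The bound.}
For $A\subseteq X$, the affine function
\[
1-2\sum_{p\in A}w_{pp}+\sum_{p,q\in A}w_{pq}
\]
equals $(|A\cap Y|-1)^2$ at the assignment corresponding to $Y$. It is therefore
nonnegative on $CSP(Q)$.

Consider an extended formulation given by equations and $t$ affine inequalities
$g_1(x)\ge0,\dots,g_t(x)\ge0$, and put $g_0=1$. For each $Y$, choose a point
$x_Y$ of the formulation that projects to the corresponding assignment. By the
affine form of Farkas' lemma, there are numbers $\mu_{A,j}\ge0$ such that
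\[
(|A\cap Y|-1)^2=\sum_{j=0}^t\mu_{A,j}\,g_j(x_Y)\qquad\text{for all $A$ and $Y$.}
\]
Let $R_j$ consist of the disjoint pairs $(A,Y)$ with $\mu_{A,j}>0$ and
$g_j(x_Y)>0$. If $(A,Y),(A',Y')\in R_j$, then the sum for $(A,Y')$ is positive,
so $|A\cap Y'|\neq1$. Lemma~\ref{lem:KW} gives $|R_j|\le2^{|X|}$.

There are $2^{|X|-k}D^{\tau+1}$ disjoint pairs $(A,Y)$. Each lies in some $R_j$,
because its sum equals $1$. Hence $t+1\ge2^{-k}D^{\tau+1}$. Since $k$ is fixed
and $n=o(D^\delta)$, the ratio $t/(D^{\tau+1-\delta}n)$ tends to infinity.
\qed

\section{Open problems}

The instances in Section~\ref{sec:lower} need constraints on three variables, so
they say nothing about treewidth one. Does $CSP(Q)$ have an extended formulation
with $\Oh(D^{2-\delta}n)$ inequalities, for some $\delta>0$, whenever the
constraint graph is a tree?

\end{document}
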